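\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{One Regularizer per Data Source:\\ Twice the Bayes Risk for Informative Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularizer is meant to describe a data source and nothing else, so that it can be reused across inverse problems. We determine what this independence from the forward operator costs. For every distribution on the unit ball of $\R^d$ we construct one regularizer, in general nonconvex, with the following property. Simultaneously for all linear operators under Gaussian noise of known covariance, and with no tuning, the root mean squared error of penalized least squares is at most $\sqrt2$ times that of the posterior mean, plus an explicit remainder. The remainder is small once the information in the measurements is at least logarithmic in the dimension and in the norm of the operator. The factor $\sqrt2$ cannot be improved and the remainder cannot be removed, even if the regularization weight is tuned to each operator. For finitely supported sources and bounded operators, a similar guarantee holds for a modification of the negative log-likelihood by a circuit of polynomial size. In contrast, we exhibit a uniform distribution on a convex body and an informative operator for which every regularizer that shares the symmetries of the source has mean squared error at least $cd$ times the Bayes risk. This includes the maximum-likelihood star body regularizer of Leong, O'Reilly, Soh and Chandrasekaran, with any weight. Our results concern global minimizers and do not provide efficient algorithms for finding them.
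\end{abstract}

{\small\noindent\textbf{2020 AMS Mathematics Subject Classification:} 49, 52, 62, 94}

\section{Introduction}

Variational methods for inverse problems divide the work between two terms. A fidelity term describes the measurement device, and a regularizer describes the signals. The appeal of this division is that a regularizer can be designed or learned once for a source of data and then used with any device. Leong, O'Reilly, Soh and Chandrasekaran \cite{LOSC} asked which regularizer is optimal for a given source. Under a maximum-likelihood criterion they identified the best positively homogeneous regularizer as the gauge of an explicit star body, and they gave a condition for it to be convex. They left open how it performs in inverse problems.

A more basic issue lies behind that question. Under squared loss the best reconstruction is the posterior mean. Its known variational representations use a penalty that changes with the operator and the noise level \cite{Gribonval,GM}, and this dependence cannot be avoided \cite{Liu}. It is therefore unclear whether a source has any one regularizer that serves it well across problems. We address three questions. Does every source have a regularizer that competes with the posterior mean for all forward operators at once? What is the best possible factor? Does the maximum-likelihood regularizer attain it?

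\subsection{A Risk Criterion for Regularizer Selection}\label{sec:criterion}

A \emph{source} is a Borel probability measure $P$ on the closed Euclidean unit ball $B^d\subset\R^d$. Given $A\in\R^{m\times d}$, we observe
\[
y=Ax+\xi,\qquad x\sim P,\quad \xi\sim\mathcal N(0,I_m),
\]
with $x$ and $\xi$ independent. Any known nondegenerate noise covariance can be absorbed into $A$, so varying $A$ also varies the noise level.

A \emph{regularizer} is a function $R:\R^d\to\R\cup\{+\infty\}$ that is finite somewhere and has compact sublevel sets. Examples are the positive powers of the gauge $\|z\|_K=\inf\{t>0:z\in tK\}$ of a star body $K$, which are the regularizers of \cite{LOSC}. The set of reconstructions is
\begin{equation}\label{eq:problem}
\widehat X(y):=\argmin_{z\in\R^d}\ \tfrac12|Az-y|^2+R(z),
\end{equation}
and we compare
\[
\risk(R,A):=\E\max_{z\in\widehat X(y)}|z-x|^2
\qquad\text{with}\qquad
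\mmse(A):=\E\,\big|\E[x\,|\,y]-x\big|^2 .
\]
The maximum ensures that no knowledge of $A$ is hidden in a rule for breaking ties. Tuning the weight means replacing $R$ by $\lambda R$, where $\lambda>0$ may depend on $P$ and $A$ but not on $y$.

Our bounds involve one further quantity. Let $\varphi$ be the standard Gaussian density and let $q_A(y)=\E_x\varphi(y-Ax)$ be the density of the data. Define the \emph{overlap} and the \emph{remainder} by
\[
\beta(A):=\sup_{z\in\supp P}\int\min\{\varphi(y-Az),\,q_A(y)\}\,\mathrm dy,
\qquad
\Delta(A):=md\,\beta(A)\,\log^3\frac{2d(1+\|A\|)}{\beta(A)} .
\]
The overlap lies in $(0,1]$. It is small when the data generated by any one signal can be told apart from the data generated by a random signal. For $N$ equally likely signals with well separated images it is close to $1/N$, so $\log(1/\beta)$ is a measure of the information in $y$. We informally call $A$ \emph{informative} when $\Delta(A)$ is negligible. This does not require that $x$ can be recovered accurately.

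\subsection{Our Contributions}

In Section~\ref{sec:upper} we show that every source has a regularizer with
\[
\sqrt{\risk(R,A)}\leqslant\sqrt{2\,\mmse(A)}+C\sqrt{\Delta(A)}\qquad\text{for every }A
\]
(Theorem~\ref{thm:main}). The regularizer is built from samples of $P$ alone. For sources whose marginals have bounded densities, the bound becomes $\risk\leqslant(2+\varepsilon)\mmse$ as soon as logarithmically many singular values of $A$ are sufficiently far above the noise (Corollary~\ref{cor:diffuse}).

Section~\ref{sec:forms} gives two other forms of the regularizer, both for operators of bounded norm. For sources on the sphere, with reconstruction restricted to the sphere, it can be taken to be the gauge of a star body. For finitely supported sources it can be computed from the likelihood and a circuit of polynomial size.

Section~\ref{sec:lower} shows that both terms of the bound are needed. The factor $2$ is optimal for the uniform distribution on the discrete cube, even with tuning (Theorem~\ref{thm:two}). For operators that are not informative, no constant factor is possible, already in $\R^3$ and even with tuning. Without tuning, and with no bound on $\|A\|$, an overlap of order $d^{-1/2}$ is still too large (Theorem~\ref{thm:remainder}).

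Section~\ref{sec:symmetry} answers the third question in the negative. There is a convex body $K$ and an informative operator such that, for the uniform distribution on $K$, every regularizer with the symmetries of $K$ loses a factor of order $d$ (Theorem~\ref{thm:symmetry}). For this source the optimal regularizer of \cite{LOSC} is the convex gauge $\|\cdot\|_K$, up to scaling. The same conclusion holds for any construction that commutes with orthogonal changes of coordinates. A regularizer that is within a constant factor of the Bayes risk may thus have to break the symmetries of its source.

\subsection{Related Work}

\subsubsection{Optimal Regularizers}
The framework of \cite{LOSC} has been developed for critic-based losses \cite{LOS}, anisotropic dilations \cite{NL} and optimization over convex bodies \cite{MLS}. Traonmilin, Gribonval and Vaiter \cite{TGV} optimize recovery guarantees over convex regularizers for low-dimensional models. Alberti et al.\ \cite{Alberti} show that the best quadratic regularizer does not depend on the forward operator. Lower bounds for convex penalties under random designs appear in \cite{CM,TYR}. Here the regularizer is unrestricted, the operator is arbitrary, and the benchmark is the Bayes risk.

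\subsubsection{Variational and Bayesian Estimators}
Gribonval \cite{Gribonval} and Gribonval and Machart \cite{GM} represent posterior means by penalties adapted to the observation model. Liu \cite{Liu} proves that, for a compactly supported source other than a point mass, no regularizer gives the exact posterior mean at two noise levels. Our results determine the best worst-case factor once exactness is given up.

It is well known that a posterior sample has twice the Bayes risk; see for example \cite{BM}, and \cite{Jalal} for posterior sampling in compressed sensing. The closest antecedent of Theorem~\ref{thm:main} is Donoho's Kolmogorov sampler \cite{Donoho}. There a minimum-complexity denoiser for a stationary source is shown to behave asymptotically like a posterior sample. Baron and Duarte \cite{BD} conjectured an analogue for random linear measurements.

\subsubsection{Sampling by Optimization}
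Minimizing a randomly perturbed energy can produce an exact sample. This is the principle of perturb-and-MAP \cite{PY}, of A$^*$ sampling \cite{MTM} and of the Poisson functional representation \cite{LEG}. Our construction is taken from these works, and Lemma~\ref{lem:poisson} is not new. It gives a guarantee for a fixed operator, on average over the perturbation. What we add is that a single realization works for all informative operators, including those chosen with knowledge of the realization, together with the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Reductions}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and subscripts indicate other dependencies.

A regularizer is bounded below. The sets $\widehat X(y)$ are nonempty, locally uniformly bounded and have a closed graph, so they admit Borel selections. If $m>d$, we may project $y$ onto a $d$-dimensional space containing the range of $A$. This removes only independent noise, and changes neither the reconstructions, the posterior, the overlap nor $\|A\|$. We therefore assume $m\leqslant d$ when proving upper bounds.

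A \emph{loss} is a Borel function $\ell:B^d\times B^d\to[0,1]$. Let $x'$ be drawn from the posterior given $y$, conditionally independently of $x$. For regularizers that are infinite outside $B^d$, put
\[
\mathcal L(R,A):=\E\max_{z\in\widehat X(y)}\ell(x,z),\qquad \mu(A):=\E\,\ell(x,x').
\]
For $\ell(x,z)=|x-z|^2/4$ we have $4\mathcal L=\risk$ and $4\mu=2\mmse$.

\subsection{Properties of the Overlap}

\begin{lemma}\label{lem:stable}
For $A,A'\in\R^{m\times d}$ we have $|\beta(A)-\beta(A')|\leqslant\|A-A'\|$ and $|\mu(A)-\mu(A')|\leqslant2\|A-A'\|$.
\end{lemma}
\begin{proof}
Put $\theta=\|A-A'\|/2$. For $z\in B^d$, the laws $\mathcal N(Az,I)$ and $\mathcal N(A'z,I)$ are within $\theta$ in total variation. The same then holds for the joint laws $J,J'$ of $(x,y)$, and for $q_A,q_{A'}$. The integral defining $\beta$ is one minus a total variation distance, which gives the first claim.

The law of $(x,y,x')$ is $J(\mathrm dx,\mathrm dy)J(\mathrm dx'|y)$. Replacing the second factor by $J'(\mathrm dx'|y)$ changes it by the distance between $J$ and $q_A(y)\,\mathrm dy\,J'(\mathrm dx'|y)$, which is at most $2\theta$. Replacing the first factor costs a further $\theta$.
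\end{proof}

\begin{lemma}\label{lem:density}
Let $Q\in\R^{k\times m}$ have orthonormal rows. If $QAx$ has a density bounded by $D$, then $\beta(A)\leqslant(8\pi)^{k/4}\sqrt D$.
\end{lemma}
\begin{proof}
Passing from $y$ to $Qy$ can only increase the overlap, and the density of $Qy$ is bounded by $D$. Now use $\min\{a,b\}\leqslant\sqrt{ab}$ and $\int_{\R^k}\sqrt\varphi=(8\pi)^{k/4}$.
\end{proof}

\subsection{Poisson Processes}
A \emph{configuration} is a nonempty set $\omega\subset\supp P\times(0,\infty)$ with finitely many points $(z,t)$ below each height $t$. It defines the regularizer
\[
R_\omega(z):=\min\{\log t:(z,t)\in\omega\},\qquad\min\emptyset:=+\infty .
\]
Given $A$, define the likelihood ratio and the \emph{score} of a point by
\[
L(z,y):=\frac{\varphi(y-Az)}{q_A(y)},\qquad s_y(z,t):=\frac t{L(z,y)} .
\]
Up to a term depending only on $y$, $\log s_y(z,t)$ equals $\frac12|Az-y|^2+\log t$. Solving \eqref{eq:problem} with $R_\omega$ therefore means finding a point of $\omega$ of smallest score. Let $\nu(\mathrm dz,\mathrm dt)=P(\mathrm dz)\,\mathrm dt$.

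\begin{lemma}[see \cite{MTM,LEG}]\label{lem:poisson}
Let $\widetilde\Pi$ be a Poisson process of intensity $\nu$ on $\supp P\times(0,\infty)$, and fix $y$. The location $z$ of the point of smallest score has the posterior distribution given $y$. The two smallest scores $s_1<s_2$ satisfy $\Prob(s_1>T)=e^{-T}$, and $s_1/s_2$ is uniform on $(0,1)$.
\end{lemma}
\begin{proof}
By the mapping theorem, the pairs $(z,s_y(z,t))$ form a Poisson process of intensity $L(z,y)P(\mathrm dz)\,\mathrm ds$. The measure $L(z,y)P(\mathrm dz)$ is the posterior. So the scores form a Poisson process of unit rate, with independent posterior samples as marks.
\end{proof}

\section{A Regularizer for Every Source}\label{sec:upper}

We state the main result in Section~\ref{sec:statement}. Section~\ref{sec:moments} contains the concentration estimate behind it, Section~\ref{sec:proof} completes the proof, and Section~\ref{sec:diffuse} gives a multiplicative form.

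\subsection{The Construction}\label{sec:statement}

Draw $z_1,z_2,\dots$ independently from $P$. Let $t_i=1+E_1+\dots+E_i$, where the $E_j$ are independent standard exponential variables. Then $\Pi:=\{(z_i,t_i)\}$ is a Poisson process of intensity $\nu$ on $\supp P\times[1,\infty)$. The regularizer $R_\Pi$ charges about $\log i$ for the $i$th sample and is infinite elsewhere.

\begin{theorem}\label{thm:main}
For every source $P$ on $B^d$ there is a regularizer $R$ such that, for all $m\geqslant1$ and all $A\in\R^{m\times d}$,
\[
\sqrt{\risk(R,A)}\leqslant\sqrt{2\,\mmse(A)}+C\sqrt{\Delta(A)} .
\]
\end{theorem}

This is the case $\ell(x,z)=|x-z|^2/4$, $\gamma=1/2$ of the following result.

\begin{theorem}\label{thm:general}
Fix a source $P$, a loss $\ell$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$ over $\Pi$, for all $m\geqslant1$ and all $A\in\R^{m\times d}$,
\[
\sqrt{\mathcal L(R_\Pi,A)}\leqslant\sqrt{\mu(A)}+C\left(md\,\beta(A)\log^3\frac{2d(1+\|A\|)}{\gamma\,\beta(A)}\right)^{1/2}.
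\]
\end{theorem}

\paragraph{Remark on posterior sampling.} Applying Theorem~\ref{thm:general} to $\ell$ and to $1-\ell$ bounds the expected loss from both sides. For informative operators the minimizer thus has nearly the same expected loss as a posterior sample, although it is a deterministic function of the data.

\subsection{A Moment Bound for One Operator}\label{sec:moments}

Fix $A$ and an integer $n\geqslant2$, and put $T=2\log n$ and $\eta=1/n$. We say that a configuration $\omega$ \emph{decides $y$ in favor of $z$} if some point $(z,t)\in\omega$ has score $s\leqslant Te^{-\eta}$ and every other point has score greater than $e^\eta s$. In that case let $h(\omega,x,y)=\ell(x,z)$. If $\omega$ does not decide $y$, let $h(\omega,x,y)=1$. Define
\[
F_{A,n}(\omega):=\E_{x,y}\,h(\omega,x,y).
\]
The margin $\eta$ will allow us to perturb $A$. The cutoff $T$ makes $h$ local: it depends only on the points of $\omega$ in
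\[
G(y):=\{(z,t):0<t\leqslant TL(z,y)\},\qquad\text{where }\nu(G(y))=T .
\]
When the overlap is small, independent data sets are decided by nearly disjoint parts of $\Pi$. The next lemma turns this into concentration.

\begin{lemma}\label{lem:moment}
For every integer $k\geqslant1$,
\[
\big(\E\,F_{A,n}(\Pi)^k\big)^{1/k}\leqslant\mu(A)+\frac3n+20\,k\,\beta(A)\log^2n .
\]
\end{lemma}
\begin{proof}
Write $\mu=\mu(A)$ and $\beta=\beta(A)$. By Lemma~\ref{lem:poisson}, for $\widetilde\Pi$ independent of $(x,y)$,
\begin{equation}\label{eq:fresh}
\E\,h(\widetilde\Pi,x,y)\leqslant\mu+\exp(-Te^{-\eta})+(1-e^{-\eta})\leqslant\mu+2/n .
\end{equation}
For $z\in\supp P$ and $y\sim q_A$, the definition of the overlap gives $\E\min\{1,L(z,y)\}\leqslant\beta$. Since $T\geqslant1$, also $\E\min\{1,TL(z,y)\}\leqslant T\beta$. Hence
\begin{equation}\label{eq:hit}
\Prob\big((z,t)\in G(y)\big)\leqslant T\beta\quad\text{for }t\geqslant1,
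\qquad
\int_0^1\Prob\big((z,t)\in G(y)\big)\,\mathrm dt\leqslant T\beta .
\end{equation}

Let $(x_j,y_j)$, $j\leqslant k$, be independent copies of $(x,y)$, independent of $\Pi$, and put $h_j=h(\Pi,x_j,y_j)$. Then $\E F_{A,n}(\Pi)^k=\E\,h_1\cdots h_k$. Define
\[
U_j=\{t\geqslant1\}\cap\bigcup_{i\leqslant j}G(y_i),\qquad N_j=\#(\Pi\cap U_j),
\]
so that $\nu(U_j)\leqslant jT$. Let $\mathcal F_j$ be generated by $(x_i,y_i)_{i\leqslant j}$ and $\Pi\cap U_j$. It determines $h_1,\dots,h_j$ and $N_j$.

Given $\mathcal F_j$, the process $\Pi\setminus U_j$ is Poisson on $\{t\geqslant1\}\setminus U_j$. Add to it a conditionally independent Poisson process $\Pi'$ of intensity $\nu$ on $U_j\cup\{t<1\}$. The result is a copy of $\widetilde\Pi$ that is independent of $\mathcal F_j$ and of $(x_{j+1},y_{j+1})$. It gives the same value of $h$ at $(x_{j+1},y_{j+1})$ as $\Pi$ does, unless $G(y_{j+1})$ contains a point of $\Pi\cap U_j$ or of $\Pi'$. By \eqref{eq:hit}, this has conditional probability at most $(N_j+jT+1)T\beta$. With \eqref{eq:fresh} we obtain, for $0\leqslant j<k$,
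\[
\E[h_{j+1}\,|\,\mathcal F_j]\leqslant\mu+2/n+5kT^2\beta\qquad\text{on the event }\{N_j\leqslant4kT\}.
\]
The sequence $N_j$ is nondecreasing. Conditioning successively therefore gives
\[
\E\big[h_1\cdots h_k\,\mathbf 1_{\{N_{k-1}\leqslant4kT\}}\big]\leqslant(\mu+2/n+5kT^2\beta)^k .
\]
Finally, given the $y_i$, the variable $N_{k-1}$ is Poisson with mean at most $kT$. So $\Prob(N_{k-1}>4kT)\leqslant e^{(e-1)kT-4kT}\leqslant n^{-k}$. Add the two bounds and take $k$th roots.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:proof}

Let $\mathcal A_{m,n}$ be the set of $m\times d$ matrices with entries in $n^{-5}\mathbb Z\cap[-n,n]$. It has at most $n^{8md}$ elements. We first show that it is enough to control $F$ on this grid.

\begin{lemma}\label{lem:round}
Let $m\leqslant d$ and $n\geqslant4d(1+\|A\|)$. There is $A_0\in\mathcal A_{m,n}$ with $\|A-A_0\|\leqslant n^{-4}$ and the following property. If $\omega$ is a configuration, and $R$ has the same domain as $R_\omega$ and satisfies $|R-R_\omega|\leqslant1/(4n)$ on it, then
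\[
\mathcal L(R,A)\leqslant F_{A_0,n}(\omega)+1/n .
\]
\end{lemma}
\begin{proof}
Round the entries of $A$ toward zero, so that $\|A-A_0\|\leqslant dn^{-5}\leqslant n^{-4}$. Use the same $x$ and $\xi$ to form $y=Ax+\xi$ and $y_0=A_0x+\xi$. Except with probability $m/n^2\leqslant1/n$, we have $|\xi|\leqslant n$. In that case, for all $z\in B^d$,
\[
\Big|\tfrac12|Az-y|^2-\tfrac12|A_0z-y_0|^2\Big|\leqslant2n^{-4}\cdot2n\leqslant\frac1{4n}.
\]
The objectives for $(R,A,y)$ and $(R_\omega,A_0,y_0)$ thus differ by at most $\eta/2$ on their common domain. If $\omega$ decides $y_0$ in favor of $z$, then $z$ is the unique minimizer of both. Otherwise $h=1$ bounds the loss.
\end{proof}

Put $n_0=\lceil2/\gamma\rceil$ and $H=12md\log n$. By Lemma~\ref{lem:moment} and Markov's inequality, each bound
\begin{equation}\label{eq:grid}
F_{A_0,n}(\Pi)\leqslant e^{H/k}\Big(\mu(A_0)+\frac3n+20k\,\beta(A_0)\log^2n\Big)
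\end{equation}
fails with probability at most $n^{-12md}$. Summing over $n\geqslant n_0$, $m\geqslant1$, $A_0\in\mathcal A_{m,n}$ and $1\leqslant k\leqslant n$ gives a total of at most $\sum_{n\geqslant n_0}\sum_mn^{-3m}\leqslant\gamma$. Assume that all these bounds hold.

Let $A$ be any operator with $m\leqslant d$, and write $\mu=\mu(A)$ and $\beta=\beta(A)$. Take
\[
n=\Big\lceil\frac{4d(1+\|A\|)}{\gamma\beta}\Big\rceil,\qquad b=45\,\beta\log^2n .
\]
Then $n\geqslant n_0$, $\log n\geqslant1$ and $1/n\leqslant\beta$. For the matrix $A_0$ of Lemma~\ref{lem:round}, Lemma~\ref{lem:stable} gives $\mu(A_0)\leqslant\mu+1/n$ and $\beta(A_0)\leqslant2\beta$. By \eqref{eq:grid},
\[
\mathcal L(R_\Pi,A)\leqslant e^{H/k}(\mu+kb)
\]
for $k\leqslant n$. The same is true for $k>n$, because then $kb\geqslant1$.

Choose $k=\lceil H+\sqrt{H\mu/b}\,\rceil$. Then $k\leqslant2H+\sqrt{H\mu/b}$ and $e^{H/k}\leqslant1+2H/k$, so
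\[
\mathcal L(R_\Pi,A)\leqslant\mu+kb+\frac{2H\mu}k+2Hb\leqslant\mu+3\sqrt{Hb\mu}+4Hb\leqslant\big(\sqrt\mu+2\sqrt{Hb}\big)^2 .
\]
Since $Hb=540\,md\,\beta\log^3n$, the theorem follows.\qed

\subsection{When is the Remainder Negligible?}\label{sec:diffuse}

Call $P$ \emph{$M$-diffuse} if, for every $k\leqslant d$, each $k$-dimensional orthogonal projection of $x$ has a density bounded by $M^k$.

\begin{corollary}\label{cor:diffuse}
Let $P$ be $M$-diffuse, let $R$ be given by Theorem~\ref{thm:main}, and let $\varepsilon\in(0,1)$. Put $D=2d(1+M)(1+\|A\|)$. If at least $C\log(D/\varepsilon)$ singular values of $A$ exceed $40M$, then
\[
\risk(R,A)\leqslant(2+\varepsilon)\mmse(A).
\]
\end{corollary}
\begin{proof}
Suppose that $k$ singular values exceed $40M$. Lemma~\ref{lem:density}, applied with the corresponding left singular vectors, gives $\beta\leqslant(8\pi)^{k/4}40^{-k/2}\leqslant e^{-k}$. Since $\log^3u\leqslant216\sqrt u$ for $u\geqslant1$, we get $\Delta(A)\leqslant216\,d^2\sqrt D\,e^{-k/2}$.

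The differential entropy of $x$ is at least $-d\log M$. The mutual information between $x$ and $y$ is at most $\frac d2\log(1+\|A\|^2)$. The conditional entropy of $x$ given $y$ is at most $\frac d2\log(2\pi e\mmse(A)/d)$. Together these give $\mmse(A)\geqslant c/(M^2(1+\|A\|^2))$. Hence $\Delta(A)\leqslant CD^{5/2}e^{-k/2}\mmse(A)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
The uniform distribution on $[-d^{-1/2},d^{-1/2}]^d$ is $\sqrt{d/2}$-diffuse, because sections of codimension $k$ of the unit cube have volume at most $2^{k/2}$ \cite{Ball}. For this source, Corollary~\ref{cor:diffuse} covers every operator of polynomial norm that measures $C\log d$ directions at a sufficiently large constant signal-to-noise ratio. Mixtures of $M$-diffuse sources are $M$-diffuse. So is the sum of an $M$-diffuse vector and any independent vector, provided the sum stays in $B^d$.
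\end{example}

\section{Other Forms of the Regularizer}\label{sec:forms}

The regularizer $R_\Pi$ is discontinuous and stores infinitely many samples. For operators of bounded norm, we show how to remove each of these features.

\subsection{Star Body Regularizers}

\begin{proposition}
Let $P$ be supported on the unit sphere, let $R=R_\Pi$, and fix $S\geqslant1$ and $\delta\in(0,1)$. There is a star body $K$ with a Lipschitz gauge such that, whenever $\|A\|\leqslant S$, the minimizers of $\frac12|Az-y|^2+\|z\|_K$ over the unit sphere have risk at most $\risk(R,A)+4\delta$.
\end{proposition}
\begin{proof}
Choose $\Lambda>S(2S+\sqrt{d/\delta})$ and put $R'(z)=1+\min_i\{\log t_i+\Lambda|z-z_i|\}$. This function is Lipschitz and at least $1$. So $\|z\|_K:=|z|R'(z/|z|)$ is the Lipschitz gauge of a star body.

Let $f(z)=\frac12|Az-y|^2$. With probability at least $1-\delta$ we have $|\xi|\leqslant\sqrt{d/\delta}$, and then $|\nabla f(z_i)|<\Lambda$ for all $i$. By convexity, $f(z)+\Lambda|z-z_i|>f(z_i)$ for $z\neq z_i$. Thus every minimizer of $f+R'$ over the sphere is a minimizer of $f+R$. On the remaining event the squared error is at most $4$.
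\end{proof}

\subsection{Regularizers Given by Small Circuits}

\begin{theorem}\label{thm:circuit}
Let $P$ be supported on a finite set whose points are named by distinct strings of $b$ bits. Fix $S\geqslant1$ and $\varepsilon,\delta\in(0,1)$. There is a positive function $\psi$ of these strings, computed by a Boolean circuit of size polynomial in $d$, $b$, $\log(2S/\delta)$ and $1/\varepsilon$, such that
\[
R(z):=\log\Big(1+\frac{\psi(z)}{P(\{z\})}\Big)\quad\text{on }\supp P,\qquad R:=+\infty\quad\text{elsewhere},
\]
satisfies, for all $A$ with $\|A\|\leqslant S$,
\[
\risk(R,A)\leqslant(2+\varepsilon)\mmse(A)+C\varepsilon^{-1}d^2\,(\beta(A)+\delta)\log^3(2dS/\delta).
\]
\end{theorem}

The proof replaces independence by limited independence, using a known fact whose proof we recall.

\begin{lemma}[see \cite{EGLNV}]\label{lem:limited}
If finitely many events $B_i$ are $r$-wise independent, with $r\geqslant10$, then the probability that none occurs differs from $\prod_i(1-\Prob(B_i))$ by at most $4e^{-r/10}$.
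\end{lemma}
\begin{proof}
Let $\sigma=\sum_i\Prob(B_i)$. Both numbers lie between the inclusion--exclusion sums truncated at orders $r-1$ and $r$. If $\sigma\leqslant r/10$, these sums differ by at most $\sigma^r/r!\leqslant e^{-r}$. Otherwise, apply this case to a subfamily whose probabilities sum to a number in $[r/10-1,r/10]$. It shows that both numbers are at most $e^{1-r/10}+e^{-r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
By adding zero rows we may assume $m=d$. Take $\ell(x,z)=|x-z|^2/4$ and
\[
n=\lceil8dS/\delta\rceil,\qquad H=12d^2\log n,\qquad k=\lceil4H/\varepsilon\rceil .
\]
For standard exponential variables $E_z$, let $\omega=\{(z,1+E_z/P(\{z\})):z\in\supp P\}$. If the $E_z$ are independent, then $\omega$ is distributed as the set of lowest points of $\Pi$ above each atom. Deleting the other points of $\Pi$ cannot increase $h$, so the bound of Lemma~\ref{lem:moment} holds for $\omega$.

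Now let the $E_z$ be only $r$-wise independent. Fix $(x_j,y_j)_{j\leqslant k}$ and write
\[
h(\omega,x_j,y_j)=1-\sum_z(1-\ell(x_j,z))\,\mathbf 1_{\{\omega\text{ decides }y_j\text{ in favor of }z\}} .
\]
The product over $j$ expands into at most $2^{(b+1)k}$ indicators with coefficients in $[-1,1]$. Each indicator names at most $k$ atoms. Given $E_z$ at those atoms, the other variables are $(r-k)$-wise independent, and the event is either empty or has the form $\bigcap_z\{E_z>\theta_z\}$. By Lemma~\ref{lem:limited}, with $r=\lceil Ck(b+\log n)\rceil$ the moment $\E F_{A_0,n}(\omega)^k$ differs from its value under independence by at most $n^{-k}$. By Markov's inequality, with probability at least $3/4$ the bound \eqref{eq:grid} holds for $\omega$ and all $A_0\in\mathcal A_{d,n}$, with $4/n$ in place of $3/n$.

To generate such variables, let $s=\lceil C(b+\log n)\rceil$ and let $\pi$ be a uniformly random polynomial of degree less than $r$ over $\mathbb F_{2^s}$. View each name $z$ as a field element and $\pi(z)$ as an integer in $[0,2^s)$. Put $U_z=2^{-s}(\pi(z)+V_z)$, with $V_z$ independent and uniform on $[0,1]$, and $E_z=-\log U_z$. Let $\psi(z)$ be $-\log(2^{-s}(\pi(z)+\frac12))$, computed to $2s$ binary places. Then $\psi$ has a circuit of size polynomial in $r$ and $s$.

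With probability at least $3/4$, all $U_z$ lie in $[2^{-s/3},1-2^{-s/3}]$. In that case
\[
|R-R_\omega|\leqslant\max_z|\log\psi(z)-\log E_z|\leqslant C2^{-s/3}\leqslant1/(4n)
\]
on $\supp P$. Fix an outcome in both events. Lemmas~\ref{lem:stable} and~\ref{lem:round}, with $e^{H/k}\leqslant1+\varepsilon/2$ and $1/n\leqslant\delta$, give the result.
\end{proof}

\section{Optimality of the Bound}\label{sec:lower}

We now show that neither term in Theorem~\ref{thm:main} is an artifact of the construction. The lower bounds apply to all regularizers.

\subsection{The Factor Two}

Let $P$ be uniform on $\{\pm d^{-1/2}\}^d$. Put $a=(\frac52\log d)^{1/2}$, and let $A_i$ be $a\sqrt d$ times the map that deletes the $i$th coordinate. The posterior mean sets the missing coordinate to zero and recovers the others almost exactly. We show that a regularizer cannot do both for all $i$.

\begin{theorem}\label{thm:two}
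For this source, $\beta(A_i)\leqslant4\cdot2^{-d/2}$ for all $i$, and
\[
\lim_{d\to\infty}\ \inf_R\ \max_{i\leqslant d}\ \inf_{\lambda>0}\ \frac{\risk(\lambda R,A_i)}{\mmse(A_i)}=2 .
\]
\end{theorem}
\begin{proof}
Rescale so that $x\in\{\pm1\}^d$. The data for $A_i$ are then equivalent to the coordinates other than the $i$th of $v=x+\xi/a$, where $\xi\sim\mathcal N(0,I_d)$. Estimating each observed coordinate by its sign shows that
\[
1\leqslant\mmse(A_i)\leqslant1+2de^{-a^2/2}=1+2d^{-1/4}.
\]
The overlap is at most $\sup_z\int\sqrt{\varphi(y-A_iz)q_{A_i}(y)}\,\mathrm dy$. This integral is a product of $d-1$ factors, each at most $(1+e^{-a^2/2})/\sqrt2$, which gives the bound on $\beta$. By Theorem~\ref{thm:main}, the upper limit is at most $2$.

For the lower limit, fix $\varepsilon\in(0,1/4)$ and let $d$ be large in terms of $\varepsilon$. Suppose that there are a regularizer and weights for which all $d$ risks are at most $2-3\varepsilon$. After rescaling the weights $\lambda_i$, the $i$th problem minimizes
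\[
f_i(z,v)+\lambda_iR(z),\qquad f_i(z,v):=\sum_{l\neq i}(z_l-v_l)^2 .
\]
Let $z^i=z^i(v)$ be a Borel selection of minimizers that does not depend on $v_i$, and let $u_i=z^i_i$.

\emph{Step 1: the missing coordinate is often placed between the two signs.} The variable $u_i$ is independent of $x_i$, so $1+\E u_i^2\leqslant2-3\varepsilon$. Therefore
\[
\Prob(|u_i|>1-\varepsilon)\leqslant\frac{1-3\varepsilon}{(1-\varepsilon)^2}\leqslant1-\varepsilon,
\qquad\text{and}\qquad
\Prob(0\leqslant x_iu_i\leqslant1-\varepsilon)\geqslant\varepsilon/2 .
\]
Call $i$ \emph{good} if
\[
0\leqslant x_iu_i\leqslant1-\varepsilon,\qquad|z^i-x|^2\leqslant16/\varepsilon,\qquad\xi_i^2\leqslant8/\varepsilon,\qquad|\xi|\leqslant2\sqrt d .
\]
By Markov's inequality, each $i$ is good with probability at least $\varepsilon/5$.

\emph{Step 2: many pairs of solutions are comparable.} For $i\neq j$, say that $j$ \emph{threatens} $i$ if $j$ is good and
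\[
R(z^j)\leqslant R(z^i),\qquad f_j(z^j,v)\leqslant f_i(z^i,v)+\varepsilon^2/20 .
\]
For good $i$, expanding the square shows that $f_i(z^i,v)$ lies within $C_\varepsilon\sqrt d$ of $|\xi|^2/a^2$. Divide this range into $B\leqslant C_\varepsilon\sqrt d$ intervals of length $\varepsilon^2/20$. If two good indices have values in the same interval, then one threatens the other. With $g$ good indices there are at least $(g^2/B-g)/2$ such pairs. Since $\E g\geqslant\varepsilon d/5$, Jensen's inequality gives
\begin{equation}\label{eq:threats}
\sum_{i\neq j}\Prob(j\text{ threatens }i)\geqslant c_\varepsilon d^{3/2}.
\end{equation}

\emph{Step 3: each threat causes an error in an observed coordinate.} Fix $i\neq j$. Obtain $v'$ from $v$ by resampling $\xi_j$ independently, and let $z'=z^i(v')$. Suppose that $j$ threatens $i$. We use in turn the optimality of $z'$ at $v'$, the definition of $f_i$, the threat, and the optimality of $z^i$ at $v$:
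\begin{align*}
f_i(z',v')+\lambda_iR(z')&\leqslant f_i(z^j,v')+\lambda_iR(z^j)\\
&\leqslant f_j(z^j,v)+\lambda_iR(z^j)+(u_j-v_j')^2\\
&\leqslant f_i(z^i,v)+\lambda_iR(z^i)+(u_j-v_j')^2+\varepsilon^2/20\\
&\leqslant f_i(z',v)+\lambda_iR(z')+(u_j-v_j')^2+\varepsilon^2/20 .
\end{align*}
The weight cancels, leaving
\begin{equation}\label{eq:exchange}
(z_j'-v_j')^2-(z_j'-v_j)^2\leqslant(u_j-v_j')^2+\varepsilon^2/20 .
\end{equation}
Assume $x_j=1$, the other case being symmetric, and put $s=1-u_j\in[\varepsilon,1]$. Given $x$ and $\xi$, the event $1-s\leqslant v_j'\leqslant1-0.6s$ has probability at least $\varphi(0.6a+1)=d^{-0.45-o(1)}$. On this event the right side of \eqref{eq:exchange} is at most $0.21s^2$. If we had $|z_j'-1|\leqslant\varepsilon/20$, then $z_j'-v_j'\geqslant0.55s$ and $|z_j'-v_j|\leqslant\varepsilon/20+|\xi_j|/a\leqslant0.1s$. The left side would then be at least $0.29s^2$. So $|z_j'-x_j|>\varepsilon/20$ on this event.

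The pairs $(x,v')$ and $(x,v)$ have the same law. Summing over $i\neq j$ and using \eqref{eq:threats},
\[
2d\geqslant\sum_{i\neq j}\E(z^i_j-x_j)^2\geqslant(\varepsilon/20)^2\,d^{-0.45-o(1)}\,c_\varepsilon d^{3/2}=d^{1.05-o(1)} .
\]
This is false for large $d$, so some risk exceeds $2-3\varepsilon$.
\end{proof}

\subsection{The Remainder}

When the measurements carry little information, a few points of low penalty decide most outcomes. An operator can then be chosen to send these points to misleading positions.

\begin{theorem}\label{thm:remainder}
\begin{enumerate}
\item[(a)] For every $\rho\in(0,1/2)$ there is a source in $\R^3$ with the following property. For every regularizer $R$ there is $A\in\R^{2\times3}$ with $\mmse(A)\leqslant2\rho^2$ and $\inf_{\lambda>0}\risk(\lambda R,A)\geqslant c$.
\item[(b)] For every large $d$ there is a source in $\R^d$ with the following property. For every regularizer $R$ there is $A\in\R^{2\times d}$ with $\beta(A)\leqslant C/\sqrt d$, $\mmse(A)\leqslant C/\sqrt d$ and $\risk(R,A)\geqslant c$.
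\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tau(z)$ be twice the first coordinate of $z$, and let $Z=\{z:|\tau(z)|\leqslant2\}$. In both parts the signals have \emph{labels} $\tau(x)=\pm1$. The operator is $Az=(S\phi(z),\tau(z))$, where $\phi$ is a linear functional and $S$ is large.

Call $z$ \emph{accurate} if $|\tau(z)-\tau(x)|\leqslant1/2$. Accurate points lie in $Z$, and all other points are at distance at least $1/4$ from $x$. Let
\[
\mathcal E=\{|\xi_1|\leqslant1,\ \ 3\leqslant-\tau(x)\xi_2\leqslant4\}.
\]
Given $x$, this event has probability $c$. We claim that, on $\mathcal E$, if $z$ is accurate and $z^*\in Z$ satisfies $\tau(z^*)\tau(x)\leqslant0$ and $\phi(z^*)\in\{\phi(x),\phi(z)\}$, then
\begin{equation}\label{eq:anchor}
\tfrac12|Az-y|^2\geqslant\tfrac12|Az^*-y|^2+\tfrac58 .
\end{equation}
Indeed, if $\tau(x)=-1$ then $y_2\geqslant2$, and the second row favors $z^*$ by at least $\frac12((y_2+\frac12)^2-y_2^2)\geqslant\frac98$. The first row favors $z$ by at most $\frac12\xi_1^2\leqslant\frac12$. The case $\tau(x)=1$ is symmetric.

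(a) Let $P$ be the equal mixture of the uniform distributions on the segments
\[
I_-=\{(-\tfrac12,s,0):|s|\leqslant\rho\},\qquad I_+=\{(\tfrac12,0,s):|s|\leqslant\rho\}.
\]
Let $z^*$ minimize $R$ over $Z$. By symmetry assume $\tau(z^*)\geqslant0$. Choose $\phi\neq0$ that is constant on $I_-\cup\{z^*\}$. The segments lie on skew lines, so $\phi$ takes this value at no more than one point of $I_+$. As $S\to\infty$ the label can be read from $y$ with probability tending to one. Hence $\mmse(A)\leqslant2\rho^2$ for large $S$.

If $R(z^*)=\infty$, no minimizer is accurate. Otherwise \eqref{eq:anchor} shows that, for $x\in I_-$ and on $\mathcal E$, no minimizer is accurate, whatever $\lambda$ is. So the risk is at least $c$.

(b) Let $N=2\lfloor(d-1)/2\rfloor$ and $J=\lfloor\sqrt d/4\rfloor$. Let $P$ be uniform on the $N$ linearly independent atoms $((-1)^i/2,\,d^{-1/2}e_i)\in\R\times\R^{d-1}$. We define $\phi$ in stages. After stage $j$ we will have:
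\begin{itemize}
\item a subspace $U_j$ on which $\phi$ is defined, starting from $U_0=\{0\}$;
\item points $z^*_1,\dots,z^*_j\in U_j\cap Z$ at which $\phi$ takes distinct values;
\item a set of \emph{free} atoms that are linearly independent modulo $U_j$, initially all atoms.
\end{itemize}
Put $W_j=\{z\in U_j:\phi(z)=\phi(z^*_i)\text{ for some }i\leqslant j\}$. Stop if $j=J$ or if $R$ is infinite on $Z\setminus W_j$. Otherwise choose $z^*_{j+1}\in Z\setminus W_j$ with
\[
R(z^*_{j+1})\leqslant\inf_{Z\setminus W_j}R+\tfrac12 .
\]
If $z^*_{j+1}\in U_j$, its value under $\phi$ is different from the earlier ones. If not, assign it a different value. Discard at most one free atom so that the others are independent modulo $U_j+\R z^*_{j+1}$. Select $J$ free atoms $x$ with a common label satisfying $\tau(x)\tau(z^*_{j+1})\leqslant0$, and set $\phi(x)=\phi(z^*_{j+1})$ for each. They form class $j+1$ and are no longer free. Let $U_{j+1}$ be spanned by $U_j$, $z^*_{j+1}$ and this class.

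At most $J(J+1)\leqslant N/4$ atoms are used in all, so at least $N/4$ free atoms of each label always remain. At the end, give the free atoms distinct values larger than every $\phi(z^*_i)$, and extend $\phi$ linearly to $\R^d$.

Each level set of $\phi$ contains at most $2J$ atoms. Apart from at most $J$ discarded atoms, $\phi(x)$ determines the label. Therefore
\[
\limsup_{S\to\infty}\beta(A)\leqslant2J/N,\qquad\limsup_{S\to\infty}\mmse(A)\leqslant J/N+1/d .
\]

Suppose that $J$ stages were completed. Let $x$ be in class $j$, let $\mathcal E$ occur, and let $z$ be an accurate minimizer. By \eqref{eq:anchor}, $R(z)\leqslant R(z^*_j)-5/8$, so $z\in W_{j-1}$. Then $\phi(z)$ is one of finitely many values different from $\phi(x)$, and the objective at $z$ grows like $S^2$. The objective at $z^*_j$ stays bounded, which is a contradiction for large $S$. The classes carry mass $J^2/N\geqslant c$, so the risk is at least $c$.

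Suppose that the construction stopped at $j<J$. If $j=0$, no minimizer is accurate. Otherwise let $i\leqslant j$ maximize $\phi(z^*_i)$, and let $x$ be one of the at least $N/4$ free atoms with $\tau(x)\tau(z^*_i)\leqslant0$. On $\mathcal E$, an accurate minimizer $z$ has finite penalty, so it lies in $W_j$. For large $S$ it must satisfy $\phi(z)=\phi(z^*_i)$, because the other possible values are farther from $\phi(x)$. Then $z\notin W_{i-1}$, so $R(z)\geqslant R(z^*_i)-1/2$. By \eqref{eq:anchor}, $z$ is not a minimizer. Again the risk is at least $c$.
\end{proof}

\section{Symmetric Regularizers}\label{sec:symmetry}

We return to the regularizer of \cite{LOSC}. If $P$ is uniform on a star body $K$, then for every degree of homogeneity $\alpha>0$ its maximum-likelihood regularizer is a multiple of $\|\cdot\|_K^\alpha$ \cite[Sections 3.4 and 3.5]{LOSC}. This function is invariant under every orthogonal map that preserves $K$, as is the negative log-density of $P$. We call any regularizer with this invariance \emph{symmetric}.

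\begin{theorem}\label{thm:symmetry}
For every large odd $d$ there are a convex body $K\subset B^d$, with the origin in its interior, and an operator $A$ such that the following hold for the uniform distribution on $K$.
\begin{enumerate}
\item[(i)] Every symmetric regularizer $R$ satisfies $\inf_{\lambda>0}\risk(\lambda R,A)\geqslant c\,d\cdot\mmse(A)$.
\item[(ii)] The regularizer of Theorem~\ref{thm:main} satisfies $\risk(R,A)\leqslant2.01\,\mmse(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=2n+1$. Write points of $\R^d$ as $(t/2,u/n,w/n)$ with $t\in\R$ and $u,w\in\R^n$, and put
\[
K=\{|u|^2\leqslant1+t,\ \ |w|^2\leqslant1-t\}.
\]
This convex body is preserved by orthogonal maps of $u$ and of $w$, and by $\sigma:(t,u,w)\mapsto(-t,w,u)$. Let $k=\lceil\sqrt n\rceil$. Let $A$ observe $S\cdot(u_1,\dots,u_{n-1},w_1,\dots,w_{n-k})$ for a large $S$, and let $A'=A\sigma$.

By Lemma~\ref{lem:density}, $\Delta(A)\to0$ as $S\to\infty$. Meanwhile $\mmse(A)$ is at least the noiseless Bayes risk, which is positive. This proves (ii) for large $S$.

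\emph{The noiseless distributions.} Suppose that $j_1$ coordinates of $u$ and $j_2$ coordinates of $w$ are hidden. Thus $(j_1,j_2)=(1,k)$ for $A$ and $(k,1)$ for $A'$. Let $p$ and $q$ be the squared norms of the observed parts of $u$ and $w$, and put $g_1=1+t-p$ and $g_2=1-t-q$. Integrating out the hidden coordinates shows that $(t,p,q)$ has density proportional to
\[
p^{(n-j_1)/2-1}\,q^{(n-j_2)/2-1}\,g_1^{j_1/2}\,g_2^{j_2/2}.
\]
So $\frac12(p,q,g_1,g_2)$ is Dirichlet with parameters $\frac12(n-j_1,\,n-j_2,\,j_1+2,\,j_2+2)$. Denote the two laws by $\Prob_A$ and $\Prob_{A'}$. The formula for Dirichlet moments gives
\begin{equation}\label{eq:dirichlet}
\E_A\big(t-(p-1)\big)^2=\E_{A'}\big(t-(1-q)\big)^2=\frac{15}{(n+2)(n+3)} .
\end{equation}
Estimating $t$ by the noisy version of $p-1$, and $u,w$ by zero, shows that $\mmse(A)\leqslant6/n^2$ for large $S$.

The density of $(p,q)$ under $\Prob_{A'}$ is $(q/p)^{(k-1)/2}$ times its density under $\Prob_A$. Consider
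\[
\Omega=\Big\{|p-1|\leqslant\tfrac6{\sqrt n},\ \ |q-1|\leqslant\tfrac6{\sqrt n},\ \ 2-p-q\geqslant\tfrac1{2\sqrt n}\Big\}.
\]
Under $\Prob_A$, the variables $p$ and $q$ have means within $2/\sqrt n$ of $1$ and variances at most $1/n$. The variable $2-p-q$ has mean at least $1/\sqrt n$ and variance $O(n^{-3/2})$. By Chebyshev's inequality, $\Prob_A(\Omega)\geqslant1/2$. On $\Omega$ the density ratio is at least $c$.

Let $\hat t$ be any Borel function of $(p,q)$. On $\Omega$, it is at distance at least $1/(4\sqrt n)$ from one of $p-1$ and $1-q$. Together with \eqref{eq:dirichlet}, this gives for large $n$
\begin{equation}\label{eq:twopoint}
\Prob_A\Big(|\hat t-t|\geqslant\tfrac1{8\sqrt n}\Big)+\Prob_{A'}\Big(|\hat t-t|\geqslant\tfrac1{8\sqrt n}\Big)\geqslant c .
\end{equation}
The law of $(t,Ax/S)$ has a density and does not depend on $S$. So the law of $(t,y/S)$ converges to it in total variation, and likewise for $A'$. For large $S$, chosen independently of $\hat t$, the bound \eqref{eq:twopoint} therefore persists with a smaller $c$ when $p$ and $q$ are computed from $y/S$.

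\emph{Symmetric regularizers see only $p$ and $q$.} Let $R$ be symmetric; the weight can be absorbed into $R$. Then $R$ depends only on $(t,|u|,|w|)$. If a map $D$ deletes at least one coordinate, then
\[
\min_{|u|=s}|Du-v|^2=\max\{|v|-s,0\}^2 ,
\]
however many coordinates it deletes. Hence the largest $t$-coordinate of a minimizer in \eqref{eq:problem} is a function $\hat t$ of the noisy $(p,q)$, and it is the same function for $A$ and for $A'$. By \eqref{eq:twopoint}, $\risk(R,A)+\risk(R,A')\geqslant c/n$. The two risks are equal, because $\sigma$ preserves both $P$ and $R$. Comparing with $\mmse(A)\leqslant6/n^2$ proves (i).
\end{proof}

\paragraph{Remark on the source of the loss.} In this example the norm of the observed data is biased by an amount that depends on how many coordinates are hidden. The posterior accounts for this through the volume of the hidden part of $K$. A symmetric minimization cannot detect that volume. The regularizer $R_\Pi$ does detect it, because a larger volume contains more of the samples $z_i$.

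\section{Conclusion and Discussion}

For bounded sources and informative linear measurements with Gaussian noise, using one regularizer for all operators costs a factor of exactly two in the worst case. For uninformative measurements the cost can be unbounded. The regularizers that attain the factor two are irregular, and maximum likelihood does not find them, even when the source is uniform on a convex body. Several questions remain.

\paragraph{Convex regularizers for log-concave sources.} Theorem~\ref{thm:symmetry} rules out symmetric regularizers, convex or not. We do not know whether every log-concave source has a convex regularizer, possibly asymmetric, whose reconstruction error is within a constant factor of the Bayes risk for all informative operators.

\paragraph{The information threshold.} For operators with two rows and polynomial norm, the remainder in Theorem~\ref{thm:main} vanishes when $\beta\ll1/(d\log^3d)$. Theorem~\ref{thm:remainder}(b) gives failure at $\beta$ of order $d^{-1/2}$, but with a fixed weight and no bound on the norm. It would be interesting to find the exact threshold, and to decide whether $\|A\|$ needs to appear in the remainder.

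\paragraph{Computing the reconstruction.} Theorem~\ref{thm:circuit} makes the regularizer easy to evaluate whenever the likelihood is. It does not make \eqref{eq:problem} easy to solve. The best factor attainable by regularizers that admit efficient minimization is open.

\begin{thebibliography}{99}

\bibitem{Alberti} G.~S. Alberti, E.~De~Vito, M.~Lassas, L.~Ratti, and M.~Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{Ball} K.~Ball. Volumes of sections of cubes and related problems. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, Springer, 1989.

\bibitem{BD} D.~Baron and M.~F. Duarte. Universal MAP estimation in compressed sensing. \emph{Allerton Conference on Communication, Control, and Computing}, 2011.

\bibitem{BM} Y.~Blau and T.~Michaeli. The perception-distortion tradeoff. \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2018.

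\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Annals of Statistics}, 50(1), 2022.

\bibitem{Donoho} D.~L. Donoho. The Kolmogorov sampler. Technical report, Department of Statistics, Stanford University, 2002.

\bibitem{EGLNV} G.~Even, O.~Goldreich, M.~Luby, N.~Nisan, and B.~Veli\v{c}kovi\'c. Approximations of general independent distributions. \emph{ACM Symposium on Theory of Computing}, 1992.

\bibitem{Gribonval} R.~Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Transactions on Signal Processing}, 59(5), 2011.

\bibitem{GM} R.~Gribonval and P.~Machart. Reconciling ``priors'' \& ``priors'' without prejudice? \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{Jalal} A.~Jalal, S.~Karmalkar, A.~G. Dimakis, and E.~Price. Instance-optimal compressed sensing via posterior sampling. \emph{International Conference on Machine Learning}, 2021.

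\bibitem{LOS} O.~Leong, E.~O'Reilly, and Y.~S. Soh. The star geometry of critic-based regularizer learning. arXiv:2408.16852, 2024.

\bibitem{LOSC} O.~Leong, E.~O'Reilly, Y.~S. Soh, and V.~Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597, 2022.

\bibitem{LEG} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64(11), 2018.

\bibitem{Liu} K.~Liu. Can one regularizer reproduce posterior means at two noise levels? arXiv:2609.13926, 2026.

\bibitem{MTM} C.~J. Maddison, D.~Tarlow, and T.~Minka. A$^*$ sampling. \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{MLS} N.~Metya, O.~Leong, and Y.~S. Soh. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142, 2026.

\bibitem{NL} C.~Newman and O.~Leong. The geometry of anisotropic dilation for optimal regularization. arXiv:2610.09310, 2026.

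\bibitem{PY} G.~Papandreou and A.~L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. \emph{International Conference on Computer Vision}, 2011.

\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.

\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

\end{thebibliography}

\end{document}
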